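\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EZ}{\mathbb{E}_Z}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\begin{document}

\title{Elementary proofs for a nonparametric check\\ of quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the lack-of-fit test for parametric quantile regression of Maistre,
Lavergne and Patilea. We derive its Gaussian limit under the null hypothesis and
its consistency against local alternatives from low-order moment bounds and grids
of fixed cardinality. The proof uses no $U$-process inequality and no martingale
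limit theorem. It removes the Vapnik--\v{C}ervonenkis assumption and weakens the
bandwidth condition. We also show that a nondegeneracy condition, implicit in the
original power theorem, is necessary.
\end{abstract}

\section{Introduction}

In the quantile regression model of Koenker and Bassett (1978), the signs of the
errors are independent of the covariates. A parametric specification can thus be
checked by asking whether residuals with similar covariates tend to share a sign.
Zheng (1998) measures this tendency by a kernel-weighted quadratic form, and
Horowitz and Spokoiny (2002) give an adaptive test for median regression. Maistre,
Lavergne and Patilea (2014, hereafter MLP) smooth over a single covariate. Their
main result is that the resulting test has the correct asymptotic level (their
Theorem 2.2) and detects local alternatives at a rate free of the number of
covariates (their Theorem 2.3).

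The difficulty is that residual signs are discontinuous in the estimated
parameter. MLP split the statistic into several $U$-processes and verify that the
relevant classes of functions are Euclidean. They then apply the maximal
inequalities of Sherman (1994), Lemma 1 of Zheng (1998) and an adaptation of it,
and a martingale central limit theorem. We know of no earlier proof that avoids
this machinery.

The proof given here rests on three observations. First, given the covariates, the
statistic is a quadratic form whose matrix has a zero diagonal and small row sums.
Second, estimation changes so few signs that taking absolute values already bounds
its effect by the order of the standard deviation. A grid whose size does not grow
with the sample then makes this effect negligible. Third, the same kind of grid
gives the rate of the estimator, with no preliminary proof of consistency. Beyond
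textbook probability and Fourier inversion, we use only Kolmogorov's bound: the
empirical distribution function of $n$ i.i.d.\ real variables is uniformly within
$\OP(n^{-1/2})$ of the true one.

The individual devices are classical, and our contribution is to show that they
suffice. Bracketing residual signs on a finite grid is in the manner of Bickel
(1975). The argument by shells goes back to Huber (1967), see also van der Vaart
(1998, Theorem 5.52), and we combine it with the identity of Knight (1998). Our
bound on row sums is the integration by parts of Nadaraya (1965). Guerre and
Lavergne (2005) study mean regression checks through norms of the weight matrix,
and the Fourier identity we use is that of Lemma 2.1 of MLP. The limit theorem for
quadratic forms is a case of de Jong (1987). We reprove it in a few lines by the
characteristic function version of Stein's method due to Tikhomirov (1980); see
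G\"otze and Tikhomirov (1999) for sharp results on such forms.

Section 2 describes the test and states the two theorems, and Section 3 contains
the proofs. We do not treat the separate bootstrap theorem of MLP. All references
to their statements and proofs are to the arXiv version.

\section{The Test and Its Asymptotic Behavior}

\subsection{Model and Test Statistic}

We observe independent copies $(Y_i,Z_i)$, $1\le i\le n$, of $(Y,Z)$, where
$Z=(W,X')'\in\mathbb{R}^q$, $W$ is a continuous real variable, and $X$ is
arbitrary. Fix $\tau\in(0,1)$ and a model $g(\cdot;\beta)$,
$\beta\in B\subset\mathbb{R}^p$. The null hypothesis is that, for some
$\beta_0\in B$,
\[
H_0:\quad Y=g(Z;\beta_0)+\varepsilon,\qquad \PP(\varepsilon\le0\mid Z)=\tau .
\]
Let $\rho_\tau(e)=(\tau-\I\{e<0\})e$, and let $\widehat\beta$ minimize
$\sum_i\rho_\tau(Y_i-g(Z_i;\beta))$ over $B$. Let $U(\beta)$ be the vector with
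entries $U_i(\beta)=\I\{Y_i\le g(Z_i;\beta)\}-\tau$. Given functions $K$ and
$\psi$ and a bandwidth $h=h_n$, define the matrix $\Omega=(\omega_{ij})$ by
\[
\omega_{ij}=K\Big(\frac{W_i-W_j}{h}\Big)\psi(X_i-X_j)\quad(i\ne j),
\qquad \omega_{ii}=0 .
\]
With $Q(\beta)=U(\beta)'\Omega U(\beta)$, $S^2=\sum_{i,j}\omega_{ij}^2$ and
$\sigma^2=\tau(1-\tau)$, the statistic (2.4) of MLP is
\begin{equation}\label{Tn}
T_n=\Big(\frac{n}{n-1}\Big)^{1/2}\frac{Q(\widehat\beta)}{\sqrt2\,\sigma^2S}.
\end{equation}
The test rejects when $T_n\ge z_\alpha$, the standard normal quantile of order
$1-\alpha$.

\subsection{Level Under the Null Hypothesis}

Write $\dot g$ for the gradient of $g$ in $\beta$, and
$G(\beta)=g(Z;\beta)-g(Z;\beta_0)$.

\begin{assumption}\label{A1}
(a) The pairs $(\varepsilon_i,Z_i)$ are i.i.d., with
$\PP(\varepsilon\le0\mid Z)=\tau$.

(b) $W$ has a bounded density.

(c) Given $Z=z$, $\varepsilon$ has a density $f(u\mid z)$ that is bounded in
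$(u,z)$. For some $a>0$, its derivative in $u$ exists and is bounded over $|u|<a$
and all $z$.
\end{assumption}

\begin{assumption}\label{A2}
(a) $B$ is compact and convex, and $\beta_0$ is the only minimizer over $B$ of
$\E[\rho_\tau(\varepsilon-G(\beta))-\rho_\tau(\varepsilon)]$.

(b) $\Sigma=\E[f(0\mid Z)\dot g(Z;\beta_0)\dot g(Z;\beta_0)']$ is nonsingular.

(c) There are functions $A$ and $L$ with $\E[A^4(Z)+L^2(Z)]<\infty$ such that,
on $B$,
\[
\|\dot g(z;\beta)\|\le A(z),\qquad
\|\dot g(z;\beta_1)-\dot g(z;\beta_2)\|\le L(z)\|\beta_1-\beta_2\| .
\]
\end{assumption}

\begin{assumption}\label{A3}
(a) $K$ is a bounded symmetric density of bounded variation, and $\psi$ is
bounded, symmetric and integrable.

(b) The Fourier transforms $\mathcal{F}[K]$ and $\mathcal{F}[\psi]$ are positive
almost everywhere.

(c) $h\to0$ and $nh^2\to\infty$.
\end{assumption}

A bounded integrable function with a nonnegative Fourier transform has an
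integrable transform. As in Lemma 2.1 of MLP, $K$ and $\psi$ are understood to be
the continuous functions given by the inversion formula. If $q=1$, the factor
$\psi$ is omitted.

Assumptions 2.1 to 2.3 of MLP imply ours. Their density of $W$ is absolutely
continuous on the line, hence uniformly continuous, hence bounded. Their bound on
$f'(0\mid z)$ and their H\"older condition give Assumption \ref{A1}(c). We do not
need the model to be a Vapnik--\v{C}ervonenkis class, $\beta_0$ to be an interior
point, or $n^{b}h^2\to\infty$ for some $b<1$.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} to \ref{A3} and $H_0$, $T_n$ converges in law to
$N(0,1)$. In particular, $\PP(T_n\ge z_\alpha)\to\alpha$.
\end{theorem}

\subsection{Power Under Local Alternatives}

Keep the law of $(\varepsilon,Z)$ fixed, and consider
\[
H_{1n}:\quad Y=g(Z;\beta_0)+r_n\delta(Z)+\varepsilon,\qquad r_n\to0 .
\]
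Put $\gamma(z)=f(0\mid z)\delta(z)$. The conditions of MLP on the direction
$\delta$ are
\begin{equation}\label{orth}
\E[\gamma(Z)\dot g(Z;\beta_0)]=0,\qquad 0<\E[\delta^4(Z)]<\infty .
\end{equation}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} to \ref{A3} and (\ref{orth}) hold.

(i) If $\PP(\gamma(Z)\ne0)>0$, then $\PP(T_n\ge z_\alpha)\to1$ under $H_{1n}$
whenever $r_n^2nh^{1/2}\to\infty$.

(ii) If $\gamma(Z)=0$ a.s., there is a sequence $r_n\to0$ with
$r_n^2nh^{1/2}\to\infty$ for which $\PP(T_n\ge z_\alpha)\to\alpha$ under $H_{1n}$.
\end{theorem}

Part (i) is Theorem 2.3 of MLP. The condition on $\gamma$ is automatic when
$f(0\mid Z)>0$ a.s. It does not appear in their statement, but their proof uses it
when it takes the constant $C_1$ in the term $W_{7n}$ to be positive. By part
(ii), the conclusion fails without it.

Case (ii) can occur under their assumptions. Take $\tau=1/2$,
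$g(z;\beta)=\beta\in[-1,1]$, $\beta_0=0$, $W$ standard normal, $X$ an independent
Bernoulli$(1/2)$ variable, and $\delta(Z)=X$. Give $\varepsilon$ the conditional
density on $[-1,1]$ equal to $1/2$ if $X=0$ and to $3u^2/2$ if $X=1$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item \textsc{Bickel, P. J.} (1975): ``One-step Huber estimates in the linear
model,'' \emph{J. Amer. Statist. Assoc.}, 70, 428--434.
\item \textsc{de Jong, P.} (1987): ``A central limit theorem for generalized
quadratic forms,'' \emph{Probab. Theory Related Fields}, 75, 261--277.
\item \textsc{G\"otze, F. and A. N. Tikhomirov} (1999): ``Asymptotic distribution
of quadratic forms,'' \emph{Ann. Probab.}, 27, 1072--1098.
\item \textsc{Guerre, E. and P. Lavergne} (2005): ``Data-driven rate-optimal
specification testing in regression models,'' \emph{Ann. Statist.}, 33, 840--870.
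\item \textsc{Horowitz, J. L. and V. G. Spokoiny} (2002): ``An adaptive,
rate-optimal test of linearity for median regression models,'' \emph{J. Amer.
Statist. Assoc.}, 97, 822--835.
\item \textsc{Huber, P. J.} (1967): ``The behavior of maximum likelihood estimates
under nonstandard conditions,'' \emph{Proc. Fifth Berkeley Symp. Math. Statist.
Probab.}, 1, 221--233.
\item \textsc{Knight, K.} (1998): ``Limiting distributions for $L_1$ regression
estimators under general conditions,'' \emph{Ann. Statist.}, 26, 755--770.
\item \textsc{Koenker, R. and G. Bassett} (1978): ``Regression quantiles,''
\emph{Econometrica}, 46, 33--50.
\item \textsc{Maistre, S., P. Lavergne, and V. Patilea} (2014): ``Powerful
nonparametric checks for quantile regression,'' arXiv:1404.0216. Journal version:
\emph{J. Statist. Plann. Inference}, 180 (2017), 13--29.
\item \textsc{Nadaraya, E. A.} (1965): ``On non-parametric estimates of density
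functions and regression curves,'' \emph{Theory Probab. Appl.}, 10, 186--190.
\item \textsc{Sherman, R. P.} (1994): ``Maximal inequalities for degenerate
$U$-processes with applications to optimization estimators,'' \emph{Ann.
Statist.}, 22, 439--459.
\item \textsc{Tikhomirov, A. N.} (1980): ``On the convergence rate in the central
limit theorem for weakly dependent random variables,'' \emph{Theory Probab.
Appl.}, 25, 790--809.
\item \textsc{van der Vaart, A. W.} (1998): \emph{Asymptotic Statistics},
Cambridge University Press.
\item \textsc{Zheng, J. X.} (1998): ``A consistent nonparametric test of
parametric regression models under conditional quantile restrictions,''
\emph{Econometric Theory}, 14, 123--138.
\end{list}}

\section{Proofs}

We treat $H_0$ as the case $r_n=0$, $\delta=0$ of $H_{1n}$, so that each lemma
serves both theorems. A subscript $i$ denotes evaluation at observation $i$, and
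$\dot g_i=\dot g(Z_i;\beta_0)$. We write $\EZ$ for expectation given
$Z_1,\dots,Z_n$, and $c,C$ for positive constants whose values may vary. Set
\[
r=|r_n|,\qquad s_n=n^{-1/2}+r^2,\qquad e_i=\varepsilon_i+r_n\delta_i,\qquad
B(s)=\{\beta\in B:\|\beta-\beta_0\|\le s\}.
\]
A subset of a ball of radius $s$ in $\mathbb{R}^p$ contains an $\eta s$-net of at
most $(1+2/\eta)^p$ points, by comparison of volumes.

The variables $\xi_i=\I\{\varepsilon_i\le0\}-\tau$ are, given the covariates,
i.i.d.\ with mean zero and variance $\sigma^2$. Let $d_i=U_i(\beta_0)-\xi_i$ and
$m_i=\EZ d_i$. By Assumption \ref{A1}(c), the conditional distribution function
$F$ of $\varepsilon$ satisfies
\begin{equation}\label{taylor}
|F(u\mid z)-\tau-f(0\mid z)u|\le Cu^2\qquad\text{for all }u,z .
\end{equation}
(For $|u|\ge a$ this only uses that $f$ is bounded.) Since
$m_i=F(-r_n\delta_i\mid Z_i)-\tau$ and $d_i$ has a constant sign given $Z_i$,
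\begin{equation}\label{m}
\EZ|d_i|=|m_i|\le Cr|\delta_i|,\qquad |m_i+r_n\gamma_i|\le Cr^2\delta_i^2 .
\end{equation}
Next, $U_i(\beta)=\I\{e_i\le G_i(\beta)\}-\tau$ and $G_i$ is $A_i$-Lipschitz.
Hence $J_i(\beta,s)=\I\{|e_i-G_i(\beta)|\le sA_i\}$ records the signs that can
change near $\beta$:
\begin{equation}\label{flip}
|U_i(\tilde\beta)-U_i(\beta)|\le J_i(\beta,s)\ \text{ if }
\|\tilde\beta-\beta\|\le s,\qquad \EZ J_i(\beta,s)\le CsA_i .
\end{equation}

\begin{lemma}\label{design}
Let $\phi(Z)$ be square integrable and not a.s.\ zero. With probability tending
to one,
\[
\text{(a) }\max_i\sum_j|\omega_{ij}|\le Cnh,\qquad
\text{(b) }\sum_{i,j}\omega_{ij}\phi_i\phi_j\ge cn^2h,\qquad
\text{(c) }S^2\ge cn^2h .
\]
\end{lemma}

\begin{proof}
(a) Let $F_W$ and $\widehat F_W$ be the true and empirical distribution functions
of $W$. Integration by parts gives, for all $w$,
\[
\frac1n\sum_jK\Big(\frac{w-W_j}{h}\Big)\le
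\E K\Big(\frac{w-W}{h}\Big)+\mathrm{TV}(K)\sup|\widehat F_W-F_W| .
\]
The first term is at most $Ch$, and the second is $\OP(n^{-1/2})=\oP(h)$.

(b) By Fourier inversion,
\[
h^{-1}\E[\omega_{12}\phi_1\phi_2]=\iint
\big|\E[\phi(Z)e^{2\pi\ii(tW+u'X)}]\big|^2\,
\mathcal{F}[K](ht)\,\mathcal{F}[\psi](u)\,dt\,du .
\]
The expectation inside is continuous and not identically zero, and
$\mathcal{F}[K](ht)\to\int K>0$. By Fatou's lemma the integral has a positive
lower limit, so the sum in (b) has mean at least $2cn^2h$ for large $n$. Its terms
have bounded second moments, and each is independent of all but at most $4n$
others. Its variance is therefore $O(n^3)=o(n^4h^2)$, and Chebyshev's inequality
applies.

(c) Repeat (b) with $\phi=1$, $K^2$ and $\psi^2$. Their transforms are
convolutions of positive integrable functions, hence positive and integrable.
\end{proof}

Let $\mathcal{E}_n$ be the event on which (a) and (c) hold and
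$\sum_i(A_i^2+\delta_i^4)\le Cn$. It depends only on the covariates, and
$\PP(\mathcal{E}_n)\to1$ if $C$ is large. All conditional bounds below are stated
on $\mathcal{E}_n$, and yield orders in probability by Markov's inequality. By
(a), the Cauchy--Schwarz inequality and the boundedness of $\omega_{ij}$,
\begin{equation}\label{schur}
\sum_{i,j}|\omega_{ij}x_iy_j|\le Cnh\|x\|\|y\|,\qquad
\max_i\sum_j\omega_{ij}^2\le Cnh,\qquad cn^2h\le S^2\le Cn^2h .
\end{equation}
In particular, the operator norm $\|\Omega\|$ is at most $Cnh$.

Finally, let $x_i,y_i$ be bounded functions of $(\varepsilon_i,Z_i)$ with
$|y_i|\le1$ and $\EZ y_i=0$, and put $\tilde x=x-\EZ x$. The terms of
\[
x'\Omega y=\sum_j(\Omega\,\EZ x)_j\,y_j
+\sum_{i<j}\omega_{ij}(\tilde x_iy_j+\tilde x_jy_i)
\]
are conditionally orthogonal, so (\ref{schur}) gives
\begin{equation}\label{var}
\EZ(x'\Omega y)^2\le C\big(n^2h^2\|\EZ x\|^2+nh\,\EZ\|x\|^2\big).
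\end{equation}

\subsection{Proof of Theorem \ref{T1}}

We locate the estimator, bound its effect on $Q$, and find the limit law of
$\xi'\Omega\xi$.

\begin{lemma}\label{rate}
$\widehat\beta-\beta_0=\OP(s_n)$.
\end{lemma}

\begin{proof}
Write $\theta=\beta-\beta_0$ and $t=\|\theta\|$. The estimator minimizes
\[
\Gamma_n(\beta)=\frac1n\sum_i\{\rho_\tau(e_i-G_i(\beta))-\rho_\tau(e_i)\}
=\frac1n\sum_i\int_0^{G_i(\beta)}(\I\{e_i\le u\}-\tau)\,du .
\]
Thus $\Gamma_n(\widehat\beta)\le0$, and $\mathrm{Var}\,\Gamma_n(\beta)\le Ct^2/n$.

\emph{i) The mean.} Use (\ref{taylor}), then the bounds $|G_i(\beta)|\le A_it$ and
$|G_i(\beta)-\dot g_i'\theta|\le L_it^2$ together with (\ref{orth}), to get
\begin{align*}
\E\Gamma_n(\beta)
&=\E\big[\tfrac12f(0\mid Z)G^2(\beta)-r_n\gamma(Z)G(\beta)\big]+O(t^3+r^2t)\\
&=\tfrac12\theta'\Sigma\theta+O(t^3+rt^2+r^2t).
\end{align*}
So there are positive constants $c_0,C_0,t_0$ such that, for large $n$,
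\begin{equation}\label{drift}
\E\Gamma_n(\beta)\ge2c_0t^2
\end{equation}
when $C_0r^2\le t\le t_0$. On the compact set $\{\beta\in B:t\ge t_0\}$,
$\E\Gamma_n$ is within $2r\E|\delta(Z)|$ of the function in Assumption
\ref{A2}(a), which is continuous and positive there. After reducing $c_0$,
(\ref{drift}) thus holds for large $n$ whenever $t\ge C_0r^2$.

\emph{ii) The Lipschitz constant.} Let $s>0$ satisfy
$C_0r^2\le s\le\mathrm{diam}\,B$. The integrand in $\Gamma_n$ differs from
$U_i(\beta_0)$ by at most $J_i(\beta_0,2s)$ when $|u|\le2sA_i$. Hence $\Gamma_n$
is Lipschitz on $B(2s)$ with constant
\[
\Lambda=\Big\|\frac1n\sum_iU_i(\beta_0)\dot g_i\Big\|
+\frac1n\sum_i\{2sL_i+A_iJ_i(\beta_0,2s)\}.
\]
The first average has mean $\E[m_1\dot g_1]=O(r^2)$ by (\ref{m}) and
(\ref{orth}). The second has mean $O(s)$ by (\ref{flip}). Both have variance
$O(1/n)$, uniformly in $s$. So $\PP(\Lambda>C_1s)\le C/(ns^2)$ for some constant
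$C_1$.

\emph{iii) Shells.} In the shell $\{\beta\in B:s\le t\le2s\}$ choose a
$(c_0s/C_1)$-net, of cardinality bounded independently of $n$ and $s$. If
$\widehat\beta$ lies in the shell and $\Lambda\le C_1s$, then
$\Gamma_n\le c_0s^2$ at some point of the net. At each such point $\Gamma_n$ has
mean at least $2c_0s^2$ and variance at most $Cs^2/n$. By Chebyshev's inequality,
\[
\PP(s\le\|\widehat\beta-\beta_0\|\le2s)\le C/(ns^2).
\]
For $R\ge C_0$, sum over $s=2^jRs_n$, $j\ge0$, to obtain
$\PP(\|\widehat\beta-\beta_0\|\ge Rs_n)\le C/R^2$ for large $n$.
\end{proof}

\begin{lemma}\label{plug}
$Q(\widehat\beta)-Q(\beta_0)=\OP\big(n^2hs_n(s_n+r)\big)
+\oP\big(n^{3/2}h^{1/2}s_n\big)$.
\end{lemma}

\begin{proof}
By Lemma \ref{rate}, it suffices to bound $Q(\beta)-Q(\beta_0)$ uniformly over
$B(s)$, where $s=Rs_n$ and $R$ is fixed. Put $D(\beta)=U(\beta)-U(\beta_0)$,
$J_i=J_i(\beta_0,s)$ and $V=\Omega\xi$. Then $|D_i(\beta)|\le J_i$ and
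\[
Q(\beta)-Q(\beta_0)=D(\beta)'\Omega\{D(\beta)+2d\}+2D(\beta)'V .
\]
The first term is bounded in absolute value by
$\sum_{i\ne j}|\omega_{ij}|J_i(J_j+2|d_j|)$, which is free of $\beta$. By
(\ref{m}), (\ref{flip}) and (\ref{schur}), this sum has conditional mean at most
\[
Cs\sum_{i\ne j}|\omega_{ij}|A_i(sA_j+r|\delta_j|)\le Cn^2hs(s+r).
\]

It remains to show that $\sup_{B(s)}|D(\beta)'V|=\oP(a_n)$, where
$a_n=n^{3/2}h^{1/2}s$. For nonrandom $\beta\in B(s)$, (\ref{flip}) and
(\ref{var}) give
\begin{equation}\label{point}
\EZ(D(\beta)'V)^2\le C(n^3h^2s^2+n^2hs)=Ca_n^2\{h+(ns)^{-1}\}=o(a_n^2).
\end{equation}
Fix $\eta>0$ and take an $\eta s$-net $\beta_1,\dots,\beta_N$ of $B(s)$, with
$N\le(1+2/\eta)^p$. If $\beta\in B(s)$ is within $\eta s$ of $\beta_k$, then
\[
|D_i(\beta)-D_i(\beta_k)|\le J_i(\beta_k,\eta s)\,J_i ,
\]
by (\ref{flip}) and because both terms on the left vanish when $J_i=0$. The
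Cauchy--Schwarz inequality yields
\[
\sup_{B(s)}|D(\beta)'V|\le\max_k|D(\beta_k)'V|+\max_k(\nu_k\Delta)^{1/2},
\]
where $\nu_k=\sum_iJ_i(\beta_k,\eta s)$ and $\Delta=\sum_iJ_iV_i^2$.

The first maximum is $\oP(a_n)$ by (\ref{point}), as $N$ is bounded. Each $\nu_k$
is binomial with mean at most $C\eta ns$, and $ns\to\infty$. So
$\max_k\nu_k\le2C\eta ns$ with probability tending to one. Since $\omega_{ii}=0$,
$J_i$ and $V_i$ are conditionally independent, whence
\[
\EZ\Delta=\sigma^2\sum_i\EZ J_i\sum_j\omega_{ij}^2\le Cn^2hs=Ca_n^2/(ns).
\]
For every $\lambda>0$, Markov's inequality now gives
\[
\limsup_n\PP\Big(\sup_{B(s)}|D(\beta)'V|>\lambda a_n\Big)\le C\eta/\lambda^2 ,
\]
with $C$ independent of $\eta$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{clt}
$\xi'\Omega\xi/(\sqrt2\,\sigma^2S)$ converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
Let $x=\xi/\sigma$, $M=\Omega/(\sqrt2S)$ and $y=Mx$, so that the variable of
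interest is $\Xi=x'y$. We have $\sum_{j,k}M_{jk}^2=1/2$, and $\|M\|\le Ch^{1/2}$
by (\ref{schur}). Neither $y_j$ nor $\Xi_j=\Xi-2x_jy_j$ involves $x_j$, which is
bounded, centered and of variance one. For $\varphi(t)=\EZ e^{\ii t\Xi}$, expand
$e^{2\ii tx_jy_j}$ to first order and then replace $\Xi_j$ by $\Xi$:
\begin{align*}
\varphi'(t)&=\ii\sum_j\EZ\big[x_jy_je^{\ii t\Xi_j}e^{2\ii tx_jy_j}\big]
=-2t\sum_j\EZ\big[y_j^2e^{\ii t\Xi_j}\big]+O\Big(t^2\sum_j\EZ|y_j|^3\Big)\\
&=-2t\,\EZ\big[\|y\|^2e^{\ii t\Xi}\big]+O\Big(t^2\sum_j\EZ|y_j|^3\Big).
\end{align*}
Put $v_j=\sum_kM_{jk}^2\le\|M\|^2$. Then $\EZ y_j^4\le Cv_j^2$, so
$\sum_j\EZ|y_j|^3\le C\sum_jv_j^{3/2}\le C\|M\|$. Moreover,
\[
\|y\|^2-\tfrac12=\sum_j(M^2)_{jj}(x_j^2-1)+2\sum_{j<k}(M^2)_{jk}x_jx_k
\]
is a sum of orthogonal terms. Its second moment is at most
$C\sum_{j,k}(M^2)_{jk}^2\le C\|M\|^2$. Therefore
\[
|\varphi'(t)+t\varphi(t)|\le Ch^{1/2}(|t|+t^2).
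\]
Integrating the derivative of $e^{t^2/2}\varphi(t)$ shows that
$\varphi(t)\to e^{-t^2/2}$ for each $t$, uniformly on $\mathcal{E}_n$. Take
expectations and apply L\'evy's continuity theorem.
\end{proof}

Under $H_0$ we have $U(\beta_0)=\xi$ and $s_n=n^{-1/2}$. By Lemma \ref{plug} and
(\ref{schur}),
\[
Q(\widehat\beta)-\xi'\Omega\xi=\OP(nh)+\oP(nh^{1/2})=\oP(S).
\]
Theorem \ref{T1} follows from (\ref{Tn}) and Lemma \ref{clt}. \qed

\subsection{Proof of Theorem \ref{T2}}

Both parts follow from the expansion, valid for any $r_n\to0$,
\begin{equation}\label{expansion}
Q(\widehat\beta)=\xi'\Omega\xi+r^2\gamma'\Omega\gamma+\oP(b_n),
\qquad b_n=nh^{1/2}+n^2hr^2,
\end{equation}
where $\gamma$ now denotes the vector $(\gamma_i)$. To prove it, use
$U(\beta_0)=\xi+d$ to write
\[
Q(\beta_0)-\xi'\Omega\xi-r^2\gamma'\Omega\gamma
=2d'\Omega\xi+(d+m)'\Omega(d-m)+(m+r_n\gamma)'\Omega(m-r_n\gamma).
\]
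By (\ref{m}), $\|m\|^2\le Cnr^2$, $\EZ\|d\|^2\le Cnr$ and
$\|m+r_n\gamma\|^2\le Cnr^4$. Also $|d_i-m_i|\le1$. So the first two terms are
$\OP(n^{3/2}hr+nh^{1/2}r^{1/2})$ by (\ref{var}), and the third is $\OP(n^2hr^3)$
by (\ref{schur}). Since $n^{3/2}hr+n^2hr^3=n^2hs_nr$, Lemma \ref{plug} shows that
the remainder in (\ref{expansion}) is
\[
\OP\big(nh^{1/2}r^{1/2}\big)+\OP\big(n^2hs_n(s_n+r)\big)
+\oP\big(n^{3/2}h^{1/2}s_n\big).
\]
The first term is $\oP(b_n)$ because $r\to0$. For the second, write
$b_n=n^2h\kappa_n^2$ with $\kappa_n^2=r^2+(nh^{1/2})^{-1}$, and note that
$r\le\kappa_n$ and $s_n=o(\kappa_n)$. For the third,
$n^{3/2}h^{1/2}s_n\le b_n$ as soon as $nh\ge1$. This proves (\ref{expansion}).

(i) Here $b_n\sim n^2hr^2$, and $\xi'\Omega\xi=\OP(nh^{1/2})=\oP(b_n)$ by
(\ref{var}). Lemma \ref{design}(b) gives $\gamma'\Omega\gamma\ge cn^2h$ with
probability tending to one. As $S\le Cnh^{1/2}$ on $\mathcal{E}_n$, we obtain
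$T_n\ge cr^2nh^{1/2}\to\infty$ with probability tending to one.

(ii) Fix an integer $k\ge1$ and take $r_n^2=k/(nh^{1/2})$. Since $\gamma=0$,
(\ref{expansion}) reads $Q(\widehat\beta)=\xi'\Omega\xi+\oP(S)$. By Lemma
\ref{clt}, the rejection probability $p_{n,k}$ tends to $\alpha$. Choose
$n_1<n_2<\cdots$ such that $|p_{n,k}-\alpha|\le1/k$ and $nh^{1/2}\ge k^2$ for all
$n\ge n_k$. The sequence defined by $r_n^2=k/(nh^{1/2})$ for $n_k\le n<n_{k+1}$
has the required properties. \qed

\end{document}
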